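# Self-Play without Replays in Partially Observable Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Known sample-efficient self-play algorithms for weakly revealing Partially Observable Markov Games (POMGs) pool the private observations of all players after every episode. We ask what can be learned when each player only ever sees her own observations and there is no communication channel. The sensors are unknown and may be arbitrarily correlated. If only the joint observation reveals the state, exponentially many episodes are needed. If each player's observation weakly reveals the state in a single step, any fixed number of players can learn an $\epsilon$-Nash equilibrium in $\mathrm{poly}\cdot\epsilon^{-2}$ episodes, the same optimal rate as with pooling. If revealing takes several steps, $\mathrm{poly}\cdot\epsilon^{-4}$ episodes suffice, and the exponent $4$ cannot be improved, already for three players and two-step revealing games. The single-step result rests on an identification theorem: one player can learn, from her own view alone, every effect that the correlations among all sensors can have on her.

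## 1 Introduction

In multi-agent reinforcement learning under partial observability, each player acts on private and noisy information about a hidden state. Liu, Szepesvári and Jin (2022b) gave the first sample-efficient algorithms for a broad class of such problems, the *weakly revealing* POMGs, in which the joint observation carries some information about the state.

Their results against adversarial opponents turn on access to *replays*, which are records of what the other players saw and did. With replays, regret is polynomial in the size of the game. Without them it can be exponential in the horizon. Their self-play algorithm also uses replays, since it fits a model to joint trajectories. This leaves one combination unexamined.

> **Can players learn an equilibrium by self-play if none of them ever sees a replay, and at what cost?**

A player cannot simply learn on her own, because the other players' memories are hidden from her and are exponentially large. Her value also depends on correlations between sensors, which are absent from her own emission matrix. The players can try to signal through their actions. However, a player whose influence on the state is of order $\epsilon$ still matters for an $\epsilon$-equilibrium, and she may need $\epsilon^{-2}$ episodes per bit. Estimating a correlation to accuracy $\epsilon$ by exchanging messages takes $\epsilon^{-2}$ bits (Hadar et al., 2019). Together these suggest a cost of $\epsilon^{-4}$.

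We show that this cost is avoidable under single-step revealing and unavoidable under multi-step revealing. The table gives the number of episodes needed, up to logarithms and factors polynomial in the size of the game, for a fixed number of players.

| Revealing condition | With replays (Liu et al., 2022b) | Without replays (this paper) |
|---|---|---|
| Individual, single-step | $\epsilon^{-2}$ | $\epsilon^{-2}$ (Theorem 5) |
| Individual, multi-step | $\epsilon^{-2}$ | $\epsilon^{-4}$, tight for three or more players (Theorems 6 and 7) |
| Joint only | $\epsilon^{-2}$ | exponential in the horizon (Proposition 1) |

As in Liu et al. (2022b), the players follow the prescribed algorithm during training, and computation is unrestricted.

### 1.1 Technical novelty

- **Learning from one view.** One player can learn the law of her own trajectory under every joint policy without receiving anyone else's observations (Theorem 4). A backward induction over steps would multiply errors $H$ times. We instead induct on the number of players who use their observations, which keeps the error polynomial in $H$.
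- **Profitable deviations as channels.** A deviation that gains $\epsilon$ must move the state distribution, so every player can detect it. Any player who objects to a candidate equilibrium can therefore be heard, with no assumption on how the players influence each other.
- **A secret held only in correlations.** The games in our lower bound have the same transitions and the same individual sensors. They differ only in how two sensors are correlated, and no episode can both expose this correlation and carry a message about it.

### 1.2 Related Works

**Revealing POMDPs and POMGs.** Jin et al. (2020) and Liu et al. (2022a) showed that single-step and multi-step revealing POMDPs are learnable. Liu et al. (2023) added reward-free guarantees. Chen et al. (2023) separated the two classes in regret, although both have $\epsilon^{-2}$ sample complexity. Liu et al. (2022b) note that a game may be revealing jointly or individually, and show that the joint condition suffices with pooled data. Our results show what the individual condition adds.

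**Decentralized learning.** Coarse correlated equilibria can be learned without communication when the state is public (Jin et al., 2021; Daskalakis et al., 2022). Algorithms for extensive-form games use only a player's own view, but they pay for the number of information sets, which is exponential here (Kozuno et al., 2021; Bai et al., 2022). X. Liu and Zhang (2023) assume information sharing during play. Jordan and Kamgarpour (2026) treat independent learning in partially observable potential games with decoupled dynamics. We know of no earlier polynomial guarantee for general-sum revealing POMGs with unknown sensors and unshared data.

**Borrowed tools.** Signalling through actions is familiar from multi-player bandits (Boursier and Perchet, 2019). Brafman and Tennenholtz (2003) coordinate agents by running copies of one deterministic algorithm. Our passage from certificates to a halving algorithm follows Hegedüs (1995). We use the barycentric spanners of Awerbuch and Kleinberg (2008), and an operator error decomposition in the style of Jin et al. (2020). Lemma 10 is a version, for nearly independent pairs, of the symmetric strong data processing inequality of J. Liu, Cuff and Verdú (2017) and Hadar et al. (2019).

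## 2 Preliminary

A POMG has $n$ players, horizon $H$ and $S$ states. Player $i$ has action set $\mathcal A_i$ and observation set $\mathcal O_i$. There are $A$ joint actions and $O$ joint observations. An episode starts from $s_1\sim d_1$. At step $h$, a joint observation $o_h\sim\mathbb O_h(\cdot\mid s_h)$ is drawn. Player $i$ sees only $o_{i,h}$ and receives the known reward $r_{i,h}(o_{i,h})\in[0,1]$. If $h<H$, the players then choose a joint action $a_h$, and $s_{h+1}\sim\mathbb T_h(\cdot\mid s_h,a_h)$. The model $\theta^\star=(d_1,\mathbb T,\mathbb O)$ is unknown.

**Policy, value function.** A deterministic policy $\mu_i$ maps player $i$'s observations so far to an action. It is *open-loop* if it ignores them. Each action set contains a *default* action $0$. A general policy is a mixture of deterministic ones, and a *profile* consists of one policy per player. We write $V_i^\pi$ for the expected total reward of player $i$ under profile $\pi$.

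### 2.1 Learning objectives

A possibly correlated profile $\pi$ is an *$\epsilon$-coarse correlated equilibrium* (CCE) if $V_i^{\mu_i\times\pi_{-i}}\le V_i^\pi+\epsilon$ for all $i$ and $\mu_i$. If $\pi$ is also a product profile, it is an *$\epsilon$-Nash equilibrium*. We prove upper bounds for Nash equilibria and lower bounds for CCE, so both also apply to correlated equilibria.

A *protocol without replays* gives each player a program. The programs know the sizes of the game, the reward functions, and the parameters $m,\alpha$ defined below. They may share a random string drawn before play. Each program sees only its own player's observations and actions. After $K$ episodes, each outputs its own player's policy.

## 3 Individually Revealing Partially Observable Markov Games

The joint revealing condition is of no help without replays.

**Proposition 1.** *There are two-player games with two states and $\sigma_S(\mathbb O_h)=1$ for all $h$ on which any protocol that finds a $\frac12$-CCE with probability $\frac12$ has $K+1\ge2^{H-3}$.*

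We therefore impose the condition on each player. Fix $m\le H$ and let $m_h=\min\{m,H-h+1\}$. For joint action sequences $\bar a$ of length $m_h-1$ and sequences $\bar o\in\mathcal O_i^{m_h}$, define
$$[\mathbb M_{i,h}]_{(\bar a,\bar o),s}=\mathbb P(o_{i,h:h+m_h-1}=\bar o\mid s_h=s,\ \bar a\text{ is played from step }h).$$

**Assumption 1** (individual $m$-step $\alpha$-revealing). $\sigma_S(\mathbb M_{i,h})\ge\alpha$ for all $i\in[n]$ and $h\in[H]$, where $\alpha\in(0,1]$.

We call the case $m=1$ *undercomplete* and the case $m\ge2$ *overcomplete*. Unlike Liu et al. (2022b), we also constrain the last $m-1$ steps, using shortened windows. Nothing is assumed about correlations between sensors, reachability of states, or identifiability of the model. Throughout,
$$D=2nSAOH/\alpha,$$
and $\tilde O$ hides factors polylogarithmic in $D/(\epsilon\delta)$, where $\delta$ is the failure probability.

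## 4 Learning Equilibria without Replays

Both of our algorithms send bits through the game.

Player $i$'s *signature* of a product profile $\pi$ lists, for every $h$ and $\bar a$, the law of $o_{i,h-1:h+m_h-1}$ when $\pi$ is followed before step $h$ and $\bar a$ is played from step $h$. For $h=1$ we omit $o_{i,0}$. A *channel* for player $j$ is a pair of profiles $\pi$ and $\pi_j'\times\pi_{-j}$, where only $j$ needs to know $\pi_j'$. Its *strength* is the minimum, over players $i$, of the sup-norm distance between the two signatures.

To send a bit with parameter $\kappa$, the players run two batches of episodes, each long enough to estimate every signature within $\kappa/5$. The first batch uses $\pi$. In the second, player $j$ switches to $\pi_j'$ if her bit is $1$. A player decodes $1$ if her two estimates are more than $\kappa/2$ apart.

**Lemma 2** (Signalling).

1. *A bit costs $D^{O(m)}\kappa^{-2}\log(2/\delta)$ episodes. If the bit is $0$, or if the strength is at least $\kappa$, then with probability $1-\delta$ all players decode it correctly.*
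2. *If the two profiles induce laws of some $s_h$ at $\ell_1$ distance at least $\gamma$, the strength is at least $\gamma/D^{O(m)}$. For $m=1$ and open-loop profiles, the same holds for laws of $(s_h,s_{h+1})$.*

A player will send $1$ only over a channel known to be strong, so the players never disagree about what was sent. We always take $\kappa=\epsilon/D^{O(m)}$, with a large enough exponent. Ties are broken by a fixed rule, and the programs stop when their episode budget runs out.

### 4.1 Undercomplete partially observable Markov games

**Algorithm description.** Fix an *observer* $j$. Let $\Theta_j$ be the set of models in which her emission matrices all have $\sigma_S\ge\alpha$. A *query* $q=(\mu,\phi)$ consists of a deterministic profile and a *test* $\phi:\mathcal O_j^H\to[-1,1]$. Its value in model $\theta$ is
$$\theta(q)=\mathbb E_\theta^\mu[\phi(o_{j,1:H})].$$
The observer can estimate $\theta^\star(q)$ by herself while everyone plays $\mu$.

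Let $\bar\theta$ be any real function on queries, not necessarily arising from a model, and let $\xi\in(0,1]$. A model $\theta$ *fits* a set of queries if $|\theta(q)-\bar\theta(q)|\le\xi$ on that set. The following lemma is the main technical step.

**Lemma 3** (Certificates). *There are $N=D^{O(1)}$ and $\Lambda=D^{O(n^2)}$ with the following property. Suppose every set of at most $N$ queries is fitted by some model in $\Theta_j$. Then there is a set $\mathcal Q$ of at most $N$ queries, called a certificate, such that every $\theta\in\Theta_j$ fitting $\mathcal Q$ satisfies $|\theta(q)-\bar\theta(q)|\le\Lambda\xi$ for all queries $q$.*

**Subroutine 1: One-View$(j,\eta)$.** Set $\xi=\eta/(3\Lambda)$. Let $\mathcal B\subset\Theta_j$ be a smallest set that approximates each model of $\Theta_j$ within $\xi/8$ on all queries. Repeat:

1. For each query $q$, let $\bar\theta(q)$ be a median of the values $\theta(q)$, $\theta\in\mathcal B$.
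2. If more than a $1/(2N)$ fraction of $\mathcal B$ fails to fit some query $q$, set $\mathcal Q=\{q\}$. Otherwise let $\mathcal Q$ be a certificate for $\bar\theta$.
3. Player $j$ estimates each query in $\mathcal Q$ and announces a rounded value, accurate to $\xi/8$.
4. Delete from $\mathcal B$ every model that misses an announced value by more than $\xi/4$.
5. If $\mathcal Q$ was a certificate and all remaining models fit it, return one of them.

Every player can maintain $\mathcal B$ from the announcements, so all of them know which profile to play next. The main algorithm finds channels for these announcements.

**Algorithm 1.** Set $\gamma=\alpha^2\epsilon/(6nSAH^2)$ and $\eta=\alpha\epsilon/(5SH)$.

1. For each player $j$, step $h<H$ and joint action $a$, form two open-loop profiles that play $0$ except at step $h$. There, one plays $a$ with $a_j$ replaced by $0$, and the other plays $a$. Player $j$ estimates, within $\gamma$, the $\ell_1$ distance between the two laws of $(o_{j,h},o_{j,h+1})$. Over this channel she sends $1$ if the estimate is at least $2\gamma$, and $0$ otherwise.
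2. If all bits are $0$, output the default profile. Otherwise the first player $\ell$ to send $1$ keeps that channel, and the players compute $\hat\theta=\text{One-View}(\ell,\eta)$.
3. For each $j$, look for two deterministic profiles that differ only in $j$'s policy and, in $\hat\theta$, give laws of some $o_{\ell,h}$ at $\ell_1$ distance at least $3\eta$. If they exist, use them as $j$'s channel and let $\hat V_j$ be her value function in the model One-View$(j,\eta)$. Otherwise set $\hat V_j\equiv0$.
4. Each player outputs her part of the same Nash equilibrium of the normal-form game $(\hat V_1,\dots,\hat V_n)$ over deterministic policies.

**Theoretical guarantees.** The first theorem needs only the observer's sensor to be revealing.

**Theorem 4** (One view suffices). *Suppose $\theta^\star\in\Theta_j$. With probability $1-\delta$, One-View$(j,\epsilon)$ returns a model $\hat\theta$ such that*
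$$\max_\mu\big\|\mathbb P_{\hat\theta}^\mu(o_{j,1:H}=\cdot)-\mathbb P_{\theta^\star}^\mu(o_{j,1:H}=\cdot)\big\|_1\le\epsilon .$$
*It uses $\tilde O(D^{O(n^2)}\epsilon^{-2})$ episodes for estimation and announces $D^{O(1)}\log^2(2/\epsilon)$ bits.*

**Theorem 5** (Sample complexity of Algorithm 1). *Under Assumption 1 with $m=1$, Algorithm 1 outputs an $\epsilon$-Nash equilibrium with probability $1-\delta$ after $\tilde O(D^{O(n^2)}\epsilon^{-2})$ episodes. It uses no shared randomness.*

The exponent of $\epsilon$ is optimal, since the class contains two-armed bandits. If all players have the same value function, maximizing player $\ell$'s value in $\hat\theta$ also gives an $\epsilon$-optimal team policy.

### 4.2 Overcomplete partially observable Markov games

**Algorithm description.** The players maintain a set $\mathcal C$ of *speakers*, each of whom has a strong channel. Pooling the observations of a set $I$ of players gives a revealing POMDP. The routine Explore$(I,\Pi)$, given in Appendix C, uses this POMDP to estimate $V_i^\pi$ within $\epsilon/8$ for all $i\in I$ and $\pi\in\Pi$. After each episode of Explore, the speakers broadcast their observations over their channels.

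**Algorithm 2.** Start with $\mathcal C=\emptyset$ and repeat:

1. Run Explore$(\mathcal C,\Pi)$, where $\Pi$ contains the deterministic profiles in which all non-speakers play $0$. Let $\pi$ be a Nash equilibrium of the estimated game among the speakers, with non-speakers playing $0$. If $\mathcal C=\emptyset$, let $\pi$ be the default profile.
2. Each $j\notin\mathcal C$ in turn privately runs Explore$(\mathcal C\cup\{j\},\{\mu_j\times\pi_{-j}\}_{\mu_j})$ and finds her best estimated deviation $\hat\mu_j$. Over the channel $(\pi,\hat\mu_j\times\pi_{-j})$ she sends $1$ if its estimated gain exceeds $\epsilon/2$, and $0$ otherwise.
3. If no one sent $1$, output $\pi$. Otherwise add those who did to $\mathcal C$, with the channels they used.

**Theoretical guarantee.**

**Theorem 6** (Sample complexity of Algorithm 2). *Under Assumption 1, Algorithm 2 outputs an $\epsilon$-Nash equilibrium with probability $1-\delta$ after $\tilde O(D^{O(m)}\epsilon^{-4})$ episodes.*

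This theorem also covers $m=1$, and its exponent of $D$ does not depend on $n$.

## 5 Statistical Hardness for Overcomplete Games

We prove the lower bound in a more permissive model. Between episodes the players may write a total of $b$ bits on a public board. The writer and timing of each bit are determined by the board's contents and the shared string.

**Theorem 7.** *There are absolute constants $c,\alpha>0$ such that the following holds for all $H\ge2$ and $\epsilon\in(0,c]$. There is a family of three-player games with $S,A,O=O(1)$, satisfying Assumption 1 with $m=2$, on which any protocol that finds an $\epsilon$-CCE with probability $\frac12$ satisfies*
$$K+1\ge c\,2^H\qquad\text{or}\qquad \epsilon^2K+b\ge c\,\epsilon^{-2}.$$

Take $H=\lceil4\log_2(1/\epsilon)\rceil$. With replays, these games can be solved in $\tilde O(\epsilon^{-2})$ episodes (Liu et al., 2022b). With $b=0$ they need $\Omega(\epsilon^{-4})$. Hence no bound polynomial in $H$ can improve the exponent in Theorem 6. Recovering the rate $\epsilon^{-2}$ requires $\Omega(\epsilon^{-2})$ bits on the board, whereas Algorithm 1 sends only polylogarithmically many in $1/\epsilon$.

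We leave two questions open. One is the exact exponent for two-player overcomplete games, which lies between $2$ and $4$. The other is whether $D^{O(n^2)}$ in Theorem 5 can be replaced by $D^{O(1)}$.

## Appendix A. Notations

- $X\lesssim Y$ means $X\le D^{O(1)}Y$, with an absolute exponent. The law of $s_h$ under $\mu$ is $d_h^\mu$.
- Every bounded nonempty subset of $\mathbb R^k$ has a *spanner*: at most $k$ members that express every member with coefficients in $[-2,2]$. To get one, choose from the set a basis of its span whose absolute determinant is at least half the supremum, and apply Cramer's rule.
- In Sections B.2 and B.3 the observer is player 1. We write $y_h=o_{1,h}$, let $Y_h$ be her emission matrix, and put $\chi_{h,s}(y)=[Y_h^\dagger]_{s,y}$. Then
$$|\chi_{h,s}|\le1/\alpha,\qquad \sum_y\chi_{h,s}(y)Y_h(y\mid\tilde s)=\mathbf 1\{\tilde s=s\}.\tag{1}$$
- A *suffix* $f=(\mu,\phi)$ at step $h$ is a query for the game started at step $h$. The vector $v(f)\in[-1,1]^S$ gives its value from each starting state. For $h<H$, $a_f(o)$ is its joint action when $o_h=o$, and $f_o$ is the resulting suffix at step $h+1$.
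- The *feature* of $f$ is the array $\Psi(f)(o,a,s')=\mathbf 1\{a=a_f(o)\}\,v(f_o)(s')$. With $B_h(o,a)=\mathbb T_{h,a}\,\mathrm{diag}(\mathbb O_h(o\mid\cdot))$,
$$v(f)^\top=\sum_{o,a}\Psi(f)(o,a,\cdot)^\top B_h(o,a).\tag{2}$$
- For $r\ge0$, $\mathcal F_h^r$ contains the suffixes in which at most $r$ players other than player 1 fail to be open-loop. For $h<H$, $\mathcal G_h^r\supseteq\mathcal F_h^r$ contains the suffixes $g$ with $g_o\in\mathcal F_{h+1}^r$ for all $o$.
- $\mathcal G_h^{-1}$ contains the *short* suffixes. These play a fixed joint action at step $h$, play $0$ afterwards, and have a test of the form $\mathbf 1\{y_h=y,\,y_{h+1}=y'\}$.

## Appendix B. Proofs for the Undercomplete Setting

### B.1 Proof of Lemma 2

A signature has $D^{O(m)}$ entries, so Hoeffding's inequality gives the stated cost. The two estimates are within $2\kappa/5$ if the bit is $0$. They are at least $3\kappa/5$ apart if the bit is $1$ and the strength is at least $\kappa$.

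For the second claim, let $z$ be the difference of the two state laws. Then $\|\mathbb M_{i,h}z\|_2\ge\alpha\gamma/\sqrt S$, and each entry of $\mathbb M_{i,h}z$ is a sum of at most $O$ differences of signature entries. For pairs of states under open-loop play, use $\mathbb M_{i,h}\otimes\mathbb M_{i,h+1}$, whose least singular value is at least $\alpha^2$. ∎

### B.2 Making one player open-loop

**Lemma 8.** *Fix a model in $\Theta_1$. For $h<H$, $r\ge0$ and $f\in\mathcal F_h^r$, there are $g_k\in\mathcal G_h^{r-1}$ and reals $c_k$ with*
$$\Psi(f)=\sum_kc_k\Psi(g_k),\qquad\sum_k|c_k|\le D^{O(n)}.$$

*Proof.* If $r=0$, then $\Psi(f)$ depends on $o$ only through player 1's coordinate. By (1), each $v(f_o)$ is a combination of the rows of $Y_{h+1}$ with coefficients at most $S/\alpha$ in absolute value. This expresses $\Psi(f)$ through short suffixes.

Now let $r\ge1$ and $f=(\mu,\phi)$. Let $U$ be the set of players other than player 1 who are not open-loop. We may assume $|U|=r$.

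**Step 1: expand by first active step.** For $i\in U$, let $\mu_i^t$ play $0$ before step $t$ and follow $\mu_i$ from step $t$ on. Thus $\mu_i^h=\mu_i$, and $\mu_i^H$ is open-loop. Extend $\Psi$ multilinearly to formal sums of policies, and substitute
$$\mu_i=\mu_i^H+\sum_{t=h}^{H-1}(\mu_i^t-\mu_i^{t+1}),\qquad i\in U.$$
This gives at most $H^r$ terms. A term containing some $\mu_i^H$ as a factor is already a signed sum of at most $2^r$ features from $\mathcal F_h^{r-1}$.

Each remaining term is indexed by steps $(t_i)_{i\in U}$. Let $\nu$ be $\mu$ with each $\mu_i$, $i\in U$, replaced by $\mu_i^{t_i}$. On functions of a joint action, define $\Delta_t=\prod_{i:t_i=t}(\mathrm{Id}-Z_i)$, where $Z_i$ sets the $i$-th action to $0$. Policies read only observations, and $\mu_i^{t_i}$ and $\mu_i^{t_i+1}$ differ only at step $t_i$. The term therefore equals
$$(\Delta_h\mathbf 1_a)(\nu_h(o))\cdot\Gamma(o,s'),$$
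where
$$\Gamma(o,s')=\sum\phi(y_{h:H})\prod_{t=h+1}^H\mathbb O_t(o_t\mid s_t)\prod_{t=h+1}^{H-1}\Delta_t\mathbb T_t(s_{t+1}\mid s_t,a_t).$$
The sum is over paths of states and observations with $o_h=o$ and $s_{h+1}=s'$, and $a_t$ is chosen by $\nu$. The term depends on $o$ only through $x=o_{U\cup\{1\}}$. It thus suffices to represent, for each $x$ and each state $\sigma$, the array
$$\Gamma(x,\sigma)\,E_{x,\sigma},\qquad E_{x,\sigma}(o,a,s')=\mathbf 1\{o_{U\cup\{1\}}=x,\ s'=\sigma\}\,(\Delta_h\mathbf 1_a)(\nu_h(x)).$$

**Step 2: fix the steps where signs can cancel.** Put $t^*=\max_it_i$, $\mathcal T=\{t_i:t_i>h\}$ and $\mathcal P=\{h+1\}\cup\mathcal T\cup(\mathcal T+1)$. Then $|\mathcal P|\le2n$. Taking absolute values and summing out all steps after $t^*+1$ gives
$$|\Gamma(x,\sigma)|\le\sum\prod_{t=h+1}^{t^*+1}\mathbb O_t(o_t\mid s_t)\prod_{t=h+1}^{t^*}|\Delta_t\mathbb T_t(s_{t+1}\mid s_t,a_t)|.$$
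Group these paths by $(s_t,o_t)_{t\in\mathcal P}$ and $(a_t)_{t\in\mathcal T}$. Some group, with values $\hat s_t,\hat o_t,\hat a_t$, has total weight at least $|\Gamma(x,\sigma)|/((SO)^{2n}A^n)$.

Define $\hat\nu$ from $\nu$ by three changes:

- feed it $x$ at step $h$, and $\hat o_t$ at each $t\in\mathcal P$, in place of the real observations;
- play $\hat a_t$ at each $t\in\mathcal T$;
- play $0$ after step $t^*$.

Use the test $\hat\phi=\prod_{t\in\mathcal P}\alpha\chi_{t,\hat s_t}(y_t)$, and let $\hat\Gamma$ be the analogue of $\Gamma$ for $(\hat\nu,\hat\phi)$.

Since $\hat\nu$ ignores the real observations at steps in $\mathcal P$, summing over them and using (1) forces $s_t=\hat s_t$ there. Hence $\hat\Gamma(s')=\hat\gamma\,\mathbf 1\{s'=\sigma\}$, where
$$\hat\gamma=\alpha^{|\mathcal P|}\prod_{t\in\mathcal T}\Delta_t\mathbb T_t(\hat s_{t+1}\mid\hat s_t,\hat a_t)\cdot\sum\prod_{t\notin\mathcal P}\mathbb O_t(o_t\mid s_t)\prod_{t\notin\mathcal T}\mathbb T_t(s_{t+1}\mid s_t,a_t).$$
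The last sum is over paths through the states $\hat s_t$ up to step $t^*+1$, and its terms are nonnegative. Every path of the chosen group contributes a distinct term, with the same actions and with the factors $\mathbb O_t(\hat o_t\mid\hat s_t)\le1$ removed. Therefore
$$|\Gamma(x,\sigma)|\le(SO/\alpha)^{2n}A^n\,|\hat\gamma|.$$

**Step 3: build the suffixes.** For $i\in U$, let $\hat\nu_i^-$ be $\hat\nu_i$ with the action at step $t_i$ set to $0$. Let $\hat\nu_i^+$ follow $\hat\nu_i$ if $o_{i,h}=x_i$, and $\hat\nu_i^-$ otherwise. Give each $i\in U$ the formal policy $\hat\nu_i^+-\hat\nu_i^-$, give the others $\hat\nu_i$, and use the test $\mathbf 1\{y_h=x_1\}\hat\phi$. The resulting signed sum of $2^r$ features is exactly $\hat\gamma E_{x,\sigma}$.

Take $j\in U$ with $t_j=t^*$. Both $\hat\nu_j$ and $\hat\nu_j^-$ are open-loop, and so are the policies of players outside $U\cup\{1\}$. All $2^r$ suffixes therefore lie in $\mathcal G_h^{r-1}$. Multiply by $\Gamma(x,\sigma)/\hat\gamma$; if $\hat\gamma=0$ there is nothing to represent. Summing over $x$, $\sigma$ and the terms of Step 1 gives total coefficient mass $D^{O(n)}$. ∎

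### B.3 Proof of Lemma 3

The proof has four steps. We first construct $\mathcal Q$, and then run an induction on $r$ in the remaining three.

**Step 1: the certificate.** For each $h$, let $\mathcal R_h$ be a set of deterministic profiles forming a spanner of the vectors $\big(\bar\theta(\mu,\mathbf 1\{y_h=y\})\big)_y$.

A *prefix* at step $h\ge2$ is a triple $p=(\rho,y,a)$ with $\rho\in\mathcal R_{h-1}$. For a suffix $f$ at step $h$, the query $p\circ f$ follows $\rho$ before step $h-1$, plays $a$ at step $h-1$, and continues with $f$. Its test is that of $f$ times $\mathbf 1\{y_{h-1}=y\}$. Thus
$$\theta(p\circ f)=v(f)^\top\mathbf b(p),\qquad \mathbf b(p)=\mathbb T_{h-1,a}\,\mathrm{diag}(Y_{h-1}(y\mid\cdot))\,d_{h-1}^\rho .$$
At step 1 the only prefix is empty, with $\mathbf b=d_1$. In the same way, $(y,a)\circ f$ prepends one step to a suffix, and we put $\mathbf b(p,y,a)=\mathbb T_{h,a}\,\mathrm{diag}(Y_h(y\mid\cdot))\,\mathbf b(p)$.

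Let $\lambda(o,y)=\sum_s\mathbb O_h(o\mid s)\chi_{h,s}(y)$, so that $|\lambda|\le S/\alpha$. By (1),
$$B_h(o,a)\mathbf b(p)=\sum_y\lambda(o,y)\,\mathbf b(p,y,a).\tag{3}$$
Writing $q_{o,y}(p,g)=p\circ(y,a_g(o))\circ g_o$, equations (2) and (3) give
$$\theta(p\circ g)=\sum_{o,y}\lambda(o,y)\,\theta(q_{o,y}(p,g)).\tag{4}$$

For every step $h$ and prefix $p$ at step $h$, put the following in $\mathcal Q$:

- (a) the queries $(\rho,\mathbf 1\{y_h=y\})$ for $\rho\in\mathcal R_h$;
- (b) the queries $p\circ g$, where $g$ is short or is the default suffix with a test $\mathbf 1\{y_h=y\}$;
- (c) for $h<H$ and $0\le r<n$, the queries $p\circ g$ with $g$ in a spanner of the vectors $\big(\bar\theta(q_{o,y}(p,g))\big)_{o,y}$, $g\in\mathcal G_h^r$.

Then $|\mathcal Q|\le D^{O(1)}$, uniformly in $\bar\theta$. Take $N$ to exceed this bound by $HO+1$.

Set $\varepsilon_{-1}=\xi$. We prove the following for $r=0,\dots,n-1$, with $\varepsilon_r=D^{O(n)}\varepsilon_{r-1}$:

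> $(\mathrm H_r)$ Every $\theta\in\Theta_1$ fitting $\mathcal Q$ satisfies $|\theta(p\circ f)-\bar\theta(p\circ f)|\le\varepsilon_r$ for all $h$, all prefixes $p$ at step $h$, and all $f\in\mathcal F_h^r$.

The case $h=1$, $r=n-1$ is the lemma. Fix $r$, and assume $(\mathrm H_{r-1})$ if $r\ge1$.

**Step 2: agreement on $\mathcal G^{r-1}$.** Let $\theta,\theta'\in\Theta_1$ fit $\mathcal Q$, and let $g\in\mathcal G_h^{r-1}$. We claim that
$$|\theta(q)-\theta'(q)|\lesssim\varepsilon_{r-1}\quad\text{for }q=q_{o,y}(p,g)\text{ and for }q=p\circ g.\tag{5}$$
If $r=0$, each such query is of type (b) or has test zero. If $r\ge1$, the first case is $(\mathrm H_{r-1})$. For the second, expand $g$ in the spanner of (c), with members $g_k$ and coefficients $c_k$. By (4) and $(\mathrm H_{r-1})$,
$$\Big|\theta(p\circ g)-\sum_kc_k\theta(p\circ g_k)\Big|\lesssim\varepsilon_{r-1}.$$
The same holds for $\theta'$, and both models fit each $p\circ g_k$. This proves (5).

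**Step 3: one-step errors.** Primed quantities belong to $\theta'$. Let $J_h=Y_h^\dagger Y_h'$. The entries of $Y_h\mathbf b(p)$ and $Y_{h+1}\mathbf b(p,y,a)$ are values of queries of type (b), so
$$\|J_h\mathbf b'(p)-\mathbf b(p)\|_1\lesssim\xi,\qquad\|J_{h+1}\mathbf b'(p,y,a)-\mathbf b(p,y,a)\|_1\lesssim\xi.\tag{6}$$
For a suffix $f$ at step $h$ and $z\in\mathbb R^S$, define
$$e_h(f,z)=\begin{cases}v(f)^\top J_hz-\sum_ov(f_o)^\top J_{h+1}B_h'(o,a_f(o))z,&h<H,\\[2pt] v(f)^\top J_Hz-v'(f)^\top z,&h=H.\end{cases}$$
This is linear in $z$, and $|e_h(f,z)|\lesssim\|z\|_1$. For $h<H$ it is also linear in $\Psi(f)$, by (2).

Take $g\in\mathcal G_h^{r-1}$ and $z=\mathbf b'(p)$. By (6), the first term of $e_h$ equals $\theta(p\circ g)$ up to an error $\lesssim\xi$. By (3) for $\theta'$ and (6), the subtracted sum equals $\sum_{o,y}\lambda'(o,y)\theta(q_{o,y}(p,g))$ up to an error $\lesssim\xi$. By (4) for $\theta'$ and (5), both expressions are within $D^{O(1)}\varepsilon_{r-1}$ of $\theta'(p\circ g)$. Hence $|e_h(g,\mathbf b'(p))|\lesssim\varepsilon_{r-1}$. Lemma 8, applied in $\theta$, now gives
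$$|e_h(f,\mathbf b'(p))|\le\zeta:=D^{O(n)}\varepsilon_{r-1}\qquad\text{for all }f\in\mathcal F_h^r.\tag{7}$$
For $h=H$, (7) follows directly from (6) and the queries of type (b).

For $t\ge2$, let $E_t(s)$ be the supremum of $|e_t(f,\mathbb T'_{t-1}(\cdot\mid s,a))|$ over $a$ and $f\in\mathcal F_t^r$. For $\rho\in\mathcal R_{t-1}$, equation (1) gives
$$d'^{\rho}_{t-1}(s)\,\mathbb T'_{t-1}(\cdot\mid s,a)=\sum_y\chi'_{t-1,s}(y)\,\mathbf b'\big((\rho,y,a)\big).$$
Consequently
$$d'^\rho_{t-1}(s)E_t(s)\lesssim\zeta,\qquad E_t(s)\lesssim1.\tag{8}$$

**Step 4: telescoping.** Fix $\theta$ fitting $\mathcal Q$, and a query $q=p\circ f$ with $f\in\mathcal F_h^r$. Let $\mu$ be the profile of $q$. By hypothesis, some $\theta'$ fits $\mathcal Q$, the query $q$, and all the queries $(\mu,\mathbf 1\{y_t=y\})$. Expand $\mu$ in the spanner $\mathcal R_t$ and apply $(Y_t')^\dagger$. This gives
$$d_t'^\mu(s)\le2\sum_{\rho\in\mathcal R_t}d_t'^\rho(s)+D^{O(1)}\xi.\tag{9}$$

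For a sequence $\tau=o_{h:t-1}$, let $f_\tau$ be the continuation of $f$. Let
$$\mathbf b'_\tau=B'_{t-1}(o_{t-1},a_{t-1})\cdots B_h'(o_h,a_h)\,\mathbf b'(p),$$
with actions chosen by $f$. The definition of $e_t$ yields the telescoping identity
$$v(f)^\top J_h\mathbf b'(p)-\theta'(q)=\sum_{t=h}^H\ \sum_{\tau=o_{h:t-1}}e_t(f_\tau,\mathbf b'_\tau).$$
The term $t=h$ is at most $\zeta$ in absolute value. For $t>h$, we can write $\mathbf b'_\tau=\sum_sw(\tau,s)\mathbb T'_{t-1}(\cdot\mid s,a_{t-1})$, where $w\ge0$ and $\sum_\tau w(\tau,s)\le d_{t-1}'^\mu(s)$. By (8) and (9), the $t$-th inner sum is at most $\sum_sd'^\mu_{t-1}(s)E_t(s)\lesssim\zeta$ in absolute value.

With (6), this gives $|\theta(q)-\theta'(q)|\lesssim\zeta$. Since $\theta'$ fits $q$, $(\mathrm H_r)$ follows. ∎

### B.4 Proof of Theorem 4

Covering each conditional distribution at scale $\xi/(16H)$ shows that the initial set has $\log|\mathcal B|\lesssim\log(2/\xi)$. If no single query is selected in line 2, a union bound shows that any $N$ queries are fitted by at least half of $\mathcal B$. The certificate therefore exists.

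Suppose all announcements are accurate. Then the model $\theta_0\in\mathcal B$ approximating $\theta^\star$ is never deleted. After $q$ is measured, the surviving values of $\theta(q)$ lie in an interval of length $\xi/2$. If the interval misses the median, at least half of $\mathcal B$ is deleted. If it contains the median, all survivors fit $q$. So every pass that does not return deletes at least a $1/(2N)$ fraction of $\mathcal B$.

In total, $D^{O(1)}\log(2/\xi)$ queries are measured. Each costs $\tilde O(\xi^{-2})$ episodes and $O(\log(2/\xi))$ bits, and $\log(2/\xi)\lesssim\log(2/\epsilon)$. On return, both $\hat\theta$ and $\theta_0$ fit the certificate. Hence $|\hat\theta(q)-\theta^\star(q)|\le2\Lambda\xi+\xi/8\le\epsilon$ for every $q$. Taking the supremum over tests completes the proof. ∎

### B.5 Proof of Theorem 5

Condition on all estimates being accurate. Let $d_h^0$ be the state law under the default profile, and let $a^{(j)}$ be $a$ with its $j$-th entry set to $0$. In line 1, the two laws of $(s_h,s_{h+1})$ are at distance
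$$\iota(j,h,a)=\sum_sd_h^0(s)\big\|\mathbb T_h(\cdot\mid s,a)-\mathbb T_h(\cdot\mid s,a^{(j)})\big\|_1 .$$
The distance that player $j$ estimates lies in $[\alpha^2\iota/S,\ \iota]$. If she sends $1$, then $\iota\ge\gamma$, and her channel is strong by Lemma 2. If she sends $0$, then $\iota\le3S\gamma/\alpha^2$.

**All bits are $0$.** Setting the entries of $a$ to $0$ one at a time gives
$$\sum_sd_h^0(s)\|\mathbb T_h(\cdot\mid s,a)-\mathbb T_h(\cdot\mid s,0)\|_1\le\frac{\epsilon}{2AH^2}.$$
Compare the game with the one whose transitions are always $\mathbb T_h(\cdot\mid s,0)$. In that game the state laws are $d_h^0$, and values do not depend on the profile. Summing the display over $h$ and $a$ shows that, under any profile, the two trajectory laws are within $\epsilon/(2H)$. Every profile is therefore an $\epsilon$-Nash equilibrium.

**Some bit is $1$.** Theorem 4 applies to $\hat\theta$ with accuracy $\eta$. If line 3 finds two profiles for $j$, their true laws of $o_{\ell,h}$ differ by at least $\eta$, and so do their laws of $s_h$. Player $j$ then has a strong channel, and $\hat V_j$ is accurate to $H\eta$. She can gain at most $2H\eta\le\epsilon$ by deviating from the output.

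If line 3 finds none, every unilateral change by $j$ moves each law of $o_{\ell,h}$ by at most $5\eta$. It then moves each state law by at most $5\eta\sqrt S/\alpha$, and her value by at most $\epsilon$.

There are at most $n+1$ calls to One-View. In total $D^{O(1)}\log^2(2/\epsilon)$ bits are sent, each at a cost of $\tilde O(D^{O(1)}\epsilon^{-2})$ episodes. A union bound over all estimates completes the proof. ∎

## Appendix C. Proof of Theorem 6

We use a known guarantee for likelihood confidence sets. It is due to Liu et al. (2022a, Appendix F), and is used with arbitrarily chosen policies by Liu et al. (2022b, Appendix C).

**Theorem 9** (Liu et al., 2022a). *Consider an $m$-step $\alpha$-revealing POMDP. In each round $t\le k$, choose a deterministic policy $\mu^t$ adaptively. For each $h=0,\dots,H-m$, collect a trajectory that follows $\mu^t$ for $h$ steps and then plays uniformly. There are confidence sets $\mathcal B^t$, computed from the rounds before $t$, such that with probability $1-\delta$ all of them contain the true model $\theta^\star$, and*
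$$\sum_{t\le k}\sup_{\theta\in\mathcal B^t}\|\mathbb P_\theta^{\mu^t}-\mathbb P_{\theta^\star}^{\mu^t}\|_1\le\mathrm{poly}(S,A^m,O,H,\alpha^{-1},\log(k/\delta))\sqrt k .$$

**Step 1: the routine Explore.** For nonempty $I$, consider the POMDP with joint actions and the observations of $I$. For $i\in I$, the matrix $\mathbb M_{i,h}$ is obtained from its revealing matrix by adding up disjoint groups of at most $O^m$ rows. This POMDP is therefore $\alpha O^{-m/2}$-revealing.

Let $\Pi$ be a finite set of profiles that read only the observations of $I$. In round $t$, Explore picks $\pi^t\in\Pi$ maximizing
$$w_t(\pi)=\mathbb E_{\mu\sim\pi}\sup_{\theta,\theta'\in\mathcal B^t}\|\mathbb P_\theta^\mu-\mathbb P_{\theta'}^\mu\|_1,$$
draws $\mu^t\sim\pi^t$, and collects data as in Theorem 9. By that theorem and Azuma's inequality, $\min_tw_t(\pi^t)\le\epsilon/(8H)$ after a fixed number $\tilde O(D^{O(m)}\epsilon^{-2})$ of rounds. Any model in the corresponding set $\mathcal B^t$ gives the required values within $\epsilon/8$.

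**Step 2: implementation.** All random choices in Explore use fresh parts of the shared string. In line 1, everyone receives the speakers' observations and runs the same computation. In line 2, player $j$'s private computation affects only her own policy. She can reconstruct all other actions from the shared string and the broadcasts.

**Step 3: correctness.** If $j$ sends $1$, her true gain is at least $\epsilon/4$. Her expected reward at step $h$ is a linear function of the law of $s_h$, with coefficients in $[0,1]$. Some state law thus moves by at least $\epsilon/(4H)$, and Lemma 2 shows that her channel is strong. So all players hold the same set $\mathcal C$, and the algorithm stops within $n+1$ passes. At that point no speaker can gain more than $\epsilon/4$, and no other player more than $3\epsilon/4$.

There are at most $(n+1)^2$ calls to Explore. Each of their episodes is followed by $D^{O(1)}$ bits, and each bit costs $\tilde O(D^{O(m)}\epsilon^{-2})$ episodes. A union bound completes the proof. ∎

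## Appendix D. Proofs of the Lower Bounds

### D.1 Proof of Proposition 1

We add a spectator to the combination lock of Krishnamurthy et al. (2016). The state starts *good*, and stays good only while player 1's actions spell a uniformly random word $x\in\{0,1\}^{H-1}$. Player 1 sees nothing until step $H$, when she sees the state and earns $1$ if it is good. Player 2 always sees the state and has one action.

A $\frac12$-CCE spells $x$ with probability at least $\frac12$. Draw one extra word from the output. Player 1's feedback is constant until she spells $x$, so $x$ is among her $K+1$ words with probability at most $(K+1)2^{-(H-1)}$. This must be at least $\frac14$. ∎

### D.2 An information inequality

**Lemma 10.** *Let $(V_k,W_k)_k$ be finitely many independent pairs on finite alphabets. Suppose the law of each pair is pointwise within a factor $1\pm\lambda$ of the product of its marginals, where $\lambda\le\frac12$. Two parties holding $V=(V_k)$ and $W=(W_k)$ run a randomized protocol with transcript $\Pi$. Let $P$ be the law of $\Pi$, and let $Q$ be its law when each pair is drawn from the product of its marginals. Then, for an absolute constant $C$,*
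$$\mathrm{KL}(P\|Q)\le C\lambda^2\big[I(V;\Pi\mid W)+I(W;\Pi\mid V)\big].$$

*Proof.* **Step 1: reduction to one pair.** The probability of a transcript is a function of $V$ times a function of $W$. Independent inputs therefore stay independent given $\Pi$, and the chain rule for relative entropy gives
$$I(V;W)\ge\mathrm{KL}(P\|Q)+I(V;W\mid\Pi).$$
Let $R_k=(\Pi,V_{<k},W_{>k})$. The chain rule also gives $I(V;W\mid\Pi)\ge\sum_kI(V_k;W_k\mid R_k)$. Hence
$$\mathrm{KL}(P\|Q)\le\sum_k\big[I(V_k;W_k)-I(V_k;W_k\mid R_k)\big].$$
By independence of the pairs,
$$I(V_k;R_k\mid W_k)\le I(V_k;\Pi\mid V_{<k},W),\qquad I(W_k;R_k\mid V_k)\le I(W_k;\Pi\mid W_{>k},V).$$
The right-hand sides sum to $I(V;\Pi\mid W)$ and $I(W;\Pi\mid V)$. Since $R_k$ fixes one member of every other pair, $\mathbb P(R_k\mid v_k,w_k)$ still factors. It thus suffices to show, for one pair and any $R$ with $\mathbb P(R\mid v,w)=f_R(v)g_R(w)$, that
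$$I(V;W)-I(V;W\mid R)\le C\lambda^2[I(V;R\mid W)+I(W;R\mid V)].\tag{10}$$

**Step 2: one pair.** Write its law as $(1+\rho(v,w))p(v)q(w)$, where $p,q$ are the marginals. Extend $\rho$ to a bilinear form on signed measures. Then $\rho(p,\cdot)=\rho(\cdot,q)=0$ and $|\rho(\sigma,\tau)|\le\lambda\|\sigma\|_1\|\tau\|_1$.

Given $R$, let $\sigma\propto f_Rp$ and $\tau\propto g_Rq$ be probability vectors, and let $\sigma',\tau'$ be the true posterior marginals. Put $d=\|\sigma-p\|_1+\|\tau-q\|_1$. Apply the Donsker–Varadhan inequality to each posterior, with the function $\log(1+\rho)$, and average over $R$. This gives
$$I(V;W)-I(V;W\mid R)\le\mathbb E\log(1+\rho(\sigma',\tau'))\le\mathbb E\,\rho(\sigma',\tau').$$
Since $\sigma'(v)=\sigma(v)\frac{1+\rho(\delta_v,\tau)}{1+\rho(\sigma,\tau)}$, we have $\|\sigma'-\sigma\|_1\le4\lambda d$, and likewise for $\tau'$. Therefore
$$|\rho(\sigma',\tau')-\rho(\sigma,\tau)|\le|\rho(\sigma'-\sigma,\tau'-q)|+|\rho(\sigma-p,\tau'-\tau)|\le16\lambda^2d^2.$$
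Put $u=\rho(\sigma,\tau)$, so that $|u|\le\lambda\min\{1,d\}$. The likelihood ratio of $R$ between true and independent inputs is $1+u$, so $\mathbb E[u/(1+u)]=0$. It follows that $\mathbb Eu=\mathbb E[u^2/(1+u)]\le2\lambda^2\mathbb Ed^2$. The left side of (10) is thus at most $18\lambda^2\mathbb Ed^2$.

Finally, let $p_w$ be the law of $V$ given $W=w$, so that $p/2\le p_w\le3p/2$. Let $\bar f$ and $\bar f_w$ be the means of $f_R$ under $p$ and $p_w$. Then
$$\|\sigma-p\|_1=\frac{\mathbb E_p|f_R-\bar f|}{\bar f}\le\frac{2\,\mathbb E_p|f_R-\bar f_w|}{\bar f}\le\frac{6\,\mathbb E_{p_w}|f_R-\bar f_w|}{\bar f_w}=6\,\|\mathbb P(V=\cdot\mid w,R)-p_w\|_1 .$$
The same holds for $\tau$. Pinsker's inequality gives $\mathbb Ed^2\le144[I(V;R\mid W)+I(W;R\mid V)]$, which proves (10). ∎

### D.3 Proof of Theorem 7

In this section $L=H-1$ and $\kappa=100\epsilon$. The games are indexed by a secret word $x\in\{0,1\}^L$. Player 1 gains by typing $x$, but $x$ appears only in the correlation between the private observations of players 2 and 3.

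- **Actions.** Player 1 chooses from $\{0,1,\text{probe}\}$. Players 2 and 3 choose signs $a_2,a_3$, which matter only at step $L$.
- **States.** The states are $(\text{run},u)$, $(\text{show},u)$ and $(\text{end},z)$. Here $z\in\{0,1\}^3$ and $u=(\text{mode},p,q,\zeta_0,\zeta_1)$. The mode is *live* or *decoy*, and the other entries of $u$ are signs. An episode starts in a running state with $p=q=1$ and uniform $\zeta_0,\zeta_1$. It is live with probability $\kappa$.
- **Observations.** All players see a public symbol.
  - In a running state the symbol is "run", and players 2 and 3 also see private signs $v$ and $w$. In decoy mode, $(v,w)=(\zeta_0,\zeta_1)$. In live mode at step $h$, $(v,w)$ is uniform subject to $vw=\zeta_{x_h}$.
  - In $(\text{show},u)$ the symbol is a *display* $Z$, a copy of $u$ whose five binary entries are flipped independently with probability $\frac14$.
  - End states are observed exactly. So are running states at step $H$, where they are unreachable.
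- **Transitions.** Probing moves $(\text{run},u)$ to $(\text{show},u)$. Shown states and end states move to $(\text{end},000)$. If player 1 types $y_h\in\{0,1\}$ in a running state, then $(p,q)$ becomes $(p\zeta_0,q\zeta_1)$ in decoy mode and $(p\zeta_{y_h},q)$ in live mode. For $h<L$ the game keeps running in the same mode, with fresh uniform $\zeta_0,\zeta_1$. For $h=L$ it moves to $(\text{end},z)$, where the bits are independent and, in terms of the updated $p,q$,
$$\mathbb Ez_1=\tfrac12+\tfrac12\mathbf 1\{\text{live}\}a_2a_3p,\quad \mathbb Ez_2=\tfrac12+\kappa\mathbf 1\{\text{decoy},a_2=p\},\quad \mathbb Ez_3=\tfrac12+\kappa\mathbf 1\{\text{decoy},a_3=q\}.$$
- **Reward.** Player $i$ earns $z_i$ on seeing $(\text{end},z)$ at step $H$. All other rewards are zero.

**Step 1: the games are individually revealing.** In $\mathbb M_{i,h}$, keep the rows of one joint action that probes (all rows if $h=H$), and sum out the private signs. The result is block diagonal. Each block is an identity matrix or the fifth tensor power of $\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix}$. Assumption 1 therefore holds with $m=2$ and an absolute constant $\alpha$.

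**Step 2: every $\epsilon$-CCE types $x$ with probability at least $\frac12$.** Player 1 sees only "run" while her actions matter. A deterministic policy of hers is thus a *plan*: either a full word $y$, or a shorter word followed by a probe.

In both modes, $v_{1:L}$ and $w_{1:L}$ are independent uniform strings. Let $\bar v$ and $\bar w$ be the products of their entries. In decoy mode the final value of $(p,q)$ is $(\bar v,\bar w)$. In live mode the final $p$ equals $\bar v\bar w$ if $y=x$. If $y\ne x$, it is uniform and independent of both strings.

Let $\pi$ be an $\epsilon$-CCE that probes with probability $\beta$. Then
$$V_1^\pi\le\frac{1-\beta}2+\frac\kappa2\,\mathbb P_\pi(y=x).\tag{11}$$
Typing any word other than $x$ earns $\frac12$, so $\beta\le\kappa+2\epsilon$. Regard $a_2,a_3$ as the final actions that would be taken if there were no probe. By playing $\bar v$, player 2 gains $\kappa(1-\kappa)\,\mathbb P_\pi(\text{no probe},\,a_2\ne\bar v)$. For small $c$ it follows that
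$$\mathbb P_\pi(a_2\ne\bar v)\le\beta+2\epsilon/\kappa\le\tfrac1{16}.$$
The same bound holds for $a_3\neq\bar w$. Typing $x$ therefore earns player 1 at least $\frac12+\frac{3\kappa}8$. Comparing with (11) gives $\mathbb P_\pi(y=x)\ge\frac34-\frac{2\epsilon}{\kappa}\ge\frac12$.

List player 1's plans in the $K$ episodes, followed by one plan drawn from her output. For a successful protocol, this list contains $x$ with probability at least $\frac14$.

**Step 3: reduction to two parties.** Condition on all random seeds of the programs and of the final draw. Modify the process so that $z_1$ is an independent fair bit in every episode without a probe. By Step 2, the original and modified processes can be coupled until $x$ is first typed. The probability that the list contains $x$ is therefore unchanged.

Draw the following in advance, independently:

- for each episode and each probing plan, the display $Z$ and the private strings $(V_k,W_k)$ that the plan would produce, where $k$ indexes the episode and plan;
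- for each episode, the mode, the strings $v,w$ and the bit $z_1$ to be used if there is no probe.

Let $\Omega$ consist of all the displays and all the data of the second kind. Given $\Omega$, the process is a protocol between player 2, who holds $V=(V_k)$, and player 3, who holds $W=(W_k)$. Its transcript $\Pi$ consists of the bits $z_2,z_3$ and the board. Player 1's list is a function of $(\Omega,\Pi)$.

Each bit $z_2$ is drawn with a probability in $[\frac12,\frac12+\kappa]$, determined by $V$, $\Omega$ and the earlier transcript. Its relative entropy from a fair bit is at most $4\kappa^2$. The same holds for $z_3$, with $W$ in place of $V$. By the chain rule,
$$I(V;\Pi\mid W,\Omega)+I(W;\Pi\mid V,\Omega)\le8\kappa^2K+b.\tag{12}$$

**Step 4: the inputs are nearly independent.** Consider a probe at step $h$. The private strings are uniform and independent of the mode. In decoy mode, the likelihood of $Z$ is a function of $v_{1:h}$ times a function of $w_{1:h}$, and it is at least $4^{-5}$. Live mode has probability $\kappa$. Given $Z$, the law of $(V_k,W_k)$ is therefore within a factor $1\pm O(\kappa)$ of a product law, and hence of the product of its marginals.

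In live mode, each private string alone is independent of all the signs $\zeta$. So the laws of $(Z,V_k)$ and $(Z,W_k)$ do not depend on $x$. Let $P_x$ be the law of $(\Omega,\Pi)$. Let $Q$ be its law when each pair is drawn from the product of its marginals given $\Omega$. Then $Q$ does not depend on $x$. For small $c$, Lemma 10 and (12) give
$$\mathrm{KL}(P_x\|Q)=O\big(\kappa^2(\kappa^2K+b)\big).$$
Under $Q$, the list contains a uniformly random $x$ with probability at most $(K+1)2^{-L}$. Applying Pinsker's inequality and averaging over $x$ and the seeds,
$$\frac14\le(K+1)2^{-L}+O\Big(\kappa\sqrt{\kappa^2K+b}\Big).$$
One of the two terms is at least $\frac18$. Since $\kappa=100\epsilon$, the theorem follows. ∎
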